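# Regret-based Online Ranking for a Growing Library under Adaptive Queries and Position Bias

Claude

*Autonomous unpublished manuscript*

## Abstract

A search engine controls neither the queries it receives nor the way its users read a page of results. We study online ranking when an adversary who has seen every past click chooses both, and also adds items to the library. We present a polynomial-time algorithm, WalletRank, whose regret over $T$ pages of $K$ results is $\tilde O(\sqrt{NKT}+NK)$ for a library of $N$ items, provided that attention decreases down the page and the top result is examined with probability at least $1/2$. The bound depends neither on the number of candidates per query nor on the range of the items' fitness. For $T\ge NK$ it matches, up to logarithms, the lower bound for one fixed query and no position bias. If false clicks distort click probabilities by an unknown factor of at most $e^{\xi}$, the regret grows by $\tilde O(\xi KT)$, which is also optimal.

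The main step is a theorem on paired comparisons. In the Bradley–Terry model with bounded strengths, $\tilde O(N/\Delta^2)$ games suffice to certify every requested strength ratio to accuracy $\Delta$, even when the schedule is chosen with knowledge of all previous outcomes.

## 1 Introduction

Most ranking systems learn from the people who use them. A query selects some items of a library, the engine orders them, and the clicks that follow guide later orderings. Delage [6] gave a regret analysis of this loop that allows arbitrary queries and a growing library. His algorithm, KLRank, treats a click as a truthful report of the user's favorite item. With one fitness parameter per item, his analysis suggests that the library should grow more slowly than $\sqrt T$. He closes with two open questions: how to cope with the bias of clicks towards high positions [9], and how to cope with clicks meant to manipulate the ranking.

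Position bias is hardest to remove when both users and queries vary. If users differ in how they read a page, an item's click rate says as much about its audience as about the item. Only comparisons made for the same user can then be trusted. If queries differ, most pairs of items are rarely compared, so the engine must reason through chains of comparisons. Finally, real queries depend on earlier clicks, for instance through popularity filters. The chains are then selected by the same noise that they are supposed to average out.

In this paper, we show that these three difficulties together cost only logarithmic factors in the model with one fitness parameter per item. An adversary chooses each list of candidates and each user's reading behavior, knowing the entire past. Our algorithm has regret $\tilde O(\sqrt{NKT}+NK+\xi KT)$, where $\xi$ bounds the relative distortion due to false clicks and $\tilde O$ hides powers of $\log(2KT)$. It needs to know none of $N$, $T$ and $\xi$. In particular, the library may grow almost linearly in $T$.

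The algorithm rests on a simple device. Every item issues a currency, and the loser of a comparison pays a small fraction of its wallet to the winner. Under any schedule, the true value of each wallet stays close to the strength of its owner. Two wallets with nearly the same composition therefore reveal the ratio of two strengths, although the exchange rates are unknown. An entropy argument shows that compositions cannot keep differing for long.

Section 2 discusses earlier work, and Section 3 defines the model. Section 4 presents the comparison theorem and the regret bounds. Section 5 shows that they are tight and gives an application to dueling bandits. The longer proofs are in the appendices.

## 2 Related Work

The closest work on ranking considers an unknown click model, with one fixed list and one fixed user model. Following Zoghi *et al.* [20], Lattimore *et al.* [13] obtained regret $\tilde O(\sqrt{K^3NT})$ with TopRank and proved a lower bound of order $\sqrt{NKT}$. RecurRank, by Li *et al.* [15], achieves $\tilde O(K\sqrt{NT})$ when each item has its own parameter. Their assumptions on clicks are close to ours but not nested with them. For example, TopRank does not require click probabilities to factor, and neither paper needs a lower bound on attention at the top position.

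Changing lists are studied under the name of sleeping bandits. When rewards have fixed means, separate confidence intervals for the items are enough [12]. These intervals are unavailable when attention varies adversarially. For comparison feedback, Saha and Gaillard [19] obtain worst-case regret $O(NT^{2/3})$, for a class of preferences wider than Bradley–Terry.

One can also regard the items as $d=N$ features of a contextual bandit with $n$ candidates per round. In linear bandits, the layered method of Auer [2] and Chu *et al.* [4] gives $\tilde O(\sqrt{dT})$, but its analysis needs lists that do not depend on past rewards. For adaptive lists, the standard bounds are $\tilde O(d\sqrt T)$ [1] and $\tilde O(\sqrt{ndT})$ [7]. Jin [8] recently proved that adaptivity has a real price: for $2\le n\le d$, the minimax rate is $n^{1/4}\sqrt{dT}$ up to logarithms. A bound without dependence on $n$ must therefore use the structure of comparisons.

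Several of our tools are borrowed.

- Randomly swapping adjacent results is the FairPairs idea of Radlinski and Joachims [18].
- Elimination by levels of accuracy comes from [2], and the requirement to answer correctly or abstain is that of KWIK learning [14].
- Moving mass from losers to winners is the principle of Rank Centrality [17]. Reading a ratio from well-mixed mass resembles push-sum gossip [10].
- An entropy potential for adversarial mixing appears in the cut-matching game of Khandekar *et al.* [11].
- Our overlapping groups of items are a deterministic online relative of sparse covers [3] and exponential clustering [16].

To our knowledge, the certificate that these tools yield (Theorem 4.2) and the resulting regret bounds are new.

## 3 A Ranking Model with Position Bias

Items are numbered $1,2,\dots$ in order of arrival. Item $i$ has an unknown *attraction* $a_i\in[0,1]$, fixed when it arrives. Its fitness in the sense of [6] is $\theta_i=\ln a_i$.

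At time $t$, the adversary may add items to the library $\mathcal L_t$. It then chooses a nonempty list $\mathcal I_t\subseteq\mathcal L_t$ and a user. It knows the attractions, the algorithm, and all earlier clicks and coin tosses. The engine sees $\mathcal I_t$ and displays a page $R_t=(R_{t,1},R_{t,2},\dots)$ of $\min\{K,|\mathcal I_t|\}$ distinct items from it. It then observes the clicks $C_{t,s}\in\{0,1\}$. We write $\mathcal F_t$ for the past together with the adversary's choices at time $t$.

### 3.1 Users and Clicks

Clicks are generated from the top of the page down, according to

$$
\mathbb P(C_{t,s}=1\mid \mathcal F_t,R_t,C_{t,1},\dots,C_{t,s-1})=\chi_{t,s}\;a_{R_{t,s}}\;e^{\zeta_{t,s}} . \tag{1}
$$

The *examination probability* $\chi_{t,s}\in[0,1]$ is any function of the items and clicks above position $s$. The *distortion* $\zeta_{t,s}\in[-\xi,\xi]$ is any function of these and of $R_{t,s}$, subject to (1) being at most $1$. Choosing a user means choosing these functions, which the engine never observes.

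With $\xi=0$, equation (1) is the usual examination hypothesis [5]. A positive $\xi$ lets the adversary fabricate or suppress a fraction of about $\xi$ of any item's clicks. It also covers small differences of taste among users.

Let $\bar\chi_{t,s}(R)$ be the expectation of $\chi_{t,s}$ given $\mathcal F_t$ when the page is $R$. We assume throughout that attention decreases down the page.

**Assumption 3.1.** *For all $t$, $s$ and $R$, we have $\bar\chi_{t,s+1}(R)\le\bar\chi_{t,s}(R)$.*

### 3.2 A Cost for Biased Clicks

**Remark 3.2.** *The K-L cost of [6] is unsuitable once clicks depend on the page. If $K=1$ and the engine always shows the same item, then every click goes to the item that was ranked first with probability one. The K-L cost is zero however poor that item is.*

We instead charge the engine for the attention it wastes. Let $a^{\max}_{t,s}$ be the largest attraction among the items of $\mathcal I_t$ not displayed above position $s$. We define

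$$
cost_t=\sum_s\bar\chi_{t,s}(R_t)\,\big(a^{\max}_{t,s}-a_{R_{t,s}}\big),\qquad \mathcal R(T)=\mathbb E\sum_{t=1}^T cost_t .
$$

This cost dominates the usual regret in clicks. Let $V_t(R)=\sum_s\bar\chi_{t,s}(R)\,a_{R_s}$, which is the expected number of clicks when $\xi=0$. Let $R_t^*$ be the page obtained by sorting $\mathcal I_t$ by decreasing attraction.

**Proposition 3.3.** *If $\bar\chi_{t,s}(R^*_t)\le\bar\chi_{t,s}(R)$ for all $s$ and $R$, as is assumed in [15], then $V_t(R_t^*)-V_t(R_t)\le cost_t$.*

*Proof.* One of the $s$ best items is not displayed above position $s$, so $a_{R^*_{t,s}}\le a^{\max}_{t,s}$. Multiply this by the assumed inequality and sum over $s$. □

**Practical Example (Part 1).** *A position-based user has $\chi_{t,s}=v_{t,s}$ with $v_{t,1}\ge v_{t,2}\ge\cdots$. A cascade user reads until the first click or until a personal depth limit. With $\xi=0$, both satisfy Assumption 3.1 and the condition of Proposition 3.3, and $R_t^*$ maximizes $V_t$. For any sequence of such users, $\mathcal R(T)$ bounds the clicks lost relative to the best page for each individual user.*

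## 4 Regret in Online Ranking

Suppose that we toss a fair coin to decide which of two items occupies a position. If that position is clicked, the examination probability cancels from the odds in favor of either item. The click is then the result of a Bradley–Terry game. We first study what can be certified from such games, and then return to ranking.

### 4.1 Certified Comparisons under Adaptive Schedules

**Remark 4.1.** *Ordinary error bars fail under adaptive schedules. Let $2m$ equally strong items play $m$ disjoint games. Then let the winners play many games among themselves, and the losers likewise. The Fisher information suggests that the gap between the two groups is known to within $O(m^{-1/2})$. Yet the false hypothesis that the winners are twice as strong has a likelihood $(4/3)^m$ times that of the truth.*

Fix $\kappa\ge4$ and an integer $B\ge1$, and set

$$
\Lambda=\lceil\log_2(8\kappa B)\rceil,\qquad \Delta_\ell=2^{-\ell}/\Lambda\quad(\ell=1,\dots,\Lambda).
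$$

A *referee* serves three kinds of requests. They come from a caller who knows the strengths and the whole past.

- **Add**$(i)$ introduces an item with a hidden strength $\alpha_i\in[1,\kappa]$.
- **Ask**$(i,j,\ell)$ returns either "?" or an estimate $\hat d_\ell(i,j)$ of $\ln(\alpha_i/\alpha_j)$. It is allowed if $\ell=1$ or if the pair already has an estimate at level $\ell-1$.
- **Play**$(i,j,\ell)$ reports the winner of a game. Given the past, $i$ wins with a probability within $\xi$ of $\alpha_i/(\alpha_i+\alpha_j)$. It is allowed if Ask$(i,j,\ell)$ has returned "?" and neither item has played since.

There are at most $B$ items and at most $B$ games. We call level $\ell$ *safe* if $\Delta_\ell\ge2^{17}\kappa^5\Lambda^4\xi$. When $\xi=0$, all levels are safe.

**Theorem 4.2.** *There is a deterministic referee, which does not know $\xi$, such that the following holds against every caller with probability at least $1-1/B$. At all times and for every safe level $\ell$:*

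1. *every estimate given at level $\ell$ satisfies $|\hat d_\ell(i,j)-\ln(\alpha_i/\alpha_j)|\le\Delta_\ell$;*
2. *at most $2^{34}\kappa^{10}\Lambda^9N/\Delta_\ell^2$ games have been played at level $\ell$, where $N$ is the number of items added so far.*

*Each request takes a number of arithmetic operations polynomial in $N$ and $\Lambda$.*

Up to logarithms, this is the number of games needed just to estimate $N/2$ disjoint pairs. We now describe the referee, which is built from *markets*.

**Markets.** A market of accuracy $\Delta$ has a growing set $U$ of members and the parameters

$$
\varepsilon=\frac1{4\kappa\Lambda},\qquad \lambda=\frac{32\Lambda}{\Delta},\qquad \eta=\frac{\varepsilon^2}{128\kappa^4\lambda^2\Lambda},\qquad \beta=4\kappa^2\lambda^2\eta^2=\frac{\eta\varepsilon^2}{32\kappa^2\Lambda}. \tag{2}
$$

Note that $\beta\le\eta\le1/(8\kappa^2)$.

Each member $v$ has a *price* $z_v>0$, which is a prior guess of its strength and is frozen when it joins. It also has a *wallet* $W_v\in\mathbb R_{\ge0}^U$, initially the unit vector $e_v$. When the market processes a game with winner $w$ and loser $l$, it makes the simultaneous updates

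$$
W_w\leftarrow(1-\beta)W_w+\beta e_w+\eta W_l,\qquad W_l\leftarrow(1-\beta)W_l+\beta e_l-\eta W_l . \tag{3}
$$

The *book value* and the *composition* of a wallet are

$$
m_v=\sum_cW_v(c)z_c,\qquad P_v(c)=W_v(c)z_c/m_v .
$$

Two members are *mixed* if $P_i$ and $P_j$ are within $\varepsilon$ in total variation distance.

A market sharpens its prices by a factor of order $\varepsilon$. One market with crude prices would need $\varepsilon$ of order $\Delta$, which is too expensive. We therefore use the estimates of one level as the prices of the next. Since errors add up along chains of estimates, each market is confined to a region of small radius.

**The markets of each level.** All markets of level $\ell$ have accuracy $\Delta_\ell$. Level 1 has a single market, which every item joins with price 1.

For $\ell\ge2$, let $G_{\ell-1}$ be the graph of pairs that have an estimate at level $\ell-1$. Let $\mathrm{dist}$ be its current hop distance, which may be infinite, and put

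$$
\pi_v(c)=\frac{2^{-\mathrm{dist}(v,c)}}{\sum_{c'}2^{-\mathrm{dist}(v,c')}} .
$$

Level $\ell$ has one market $(c,k)$ for every item $c$ and every $k\in\{0,\dots,\Lambda\}$. Item $v$ joins it as soon as $\pi_v(c)\ge2^{-k}$, and never leaves. Its price is given by $\ln z_v=\sum_r\hat d_{\ell-1}(v_r,v_{r+1})$, summed along a shortest path $v=v_0,v_1,\dots,c$ at the time of joining.

**The referee.** On Ask$(i,j,\ell)$, the referee repeats any estimate it has stored. Otherwise, if $i$ and $j$ are mixed in some market of level $\ell$, it stores and returns $\hat d_\ell(i,j)=-\hat d_\ell(j,i)=\ln(m_i/m_j)$, computed in that market. Failing this, it returns "?". On Play$(i,j,\ell)$, it applies (3) in every market of level $\ell$ that contains both items and in which they are not mixed.

Theorem 4.2 is proved in Appendix A.

### 4.2 Finite Horizon Bounds for Bounded Fitness

Fix a horizon $T$ and let $B=KT$. We call an item *rated* once it has a rough estimate $b_i>0$, intended to satisfy $b_i\le a_i\le\kappa b_i$. It is then added to the referee, with hidden strength $\alpha_i=a_i/b_i$.

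Table 1 presents the algorithm. If the library ever exceeds $B$ items, our bounds are trivial and the engine may act arbitrarily.

**Table 1: The WalletRank Algorithm**

> **Select**$(S)$, for a nonempty set $S$ of rated items:
>
> 1. Let $A=\{i\in S: b_i\ge\max_{j\in S}b_j/\kappa\}$.
> 2. For $\ell=1,\dots,\Lambda$:
>    - Ask all pairs of $A$ at level $\ell$. If some pair receives "?", return that pair and its level $\ell$.
>    - Otherwise, simultaneously delete every $j\in A$ such that $\hat d_\ell(i,j)+\ln(b_i/b_j)>\Delta_\ell$ for some $i\in A$. Skip the deletion if it would empty $A$.
> 3. Return any single item of $A$.
>
> **At time $t$:**
>
> 1. Fill the top position with a trial item if Section 4.3 calls for one.
> 2. While a position is free and the set $S$ of unplaced rated items of $\mathcal I_t$ is nonempty, call Select$(S)$. A single item takes the next position. A pair takes the next two, or the last position if only one is left.
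> 3. Fill any remaining positions arbitrarily.
> 4. Independently for each pair $\{i,j\}$, put $i$ first with probability $b_j/(b_i+b_j)$, and $j$ first otherwise. Display the page.
> 5. Going down the page, call Play$(i,j,\ell)$ for every pair whose first position was clicked. The clicked item is the winner.

Suppose first that fitness is bounded, so that all attractions lie in $[b,\kappa b]$ for a known $\kappa$ and some $b>0$. Every item can then be rated on arrival with $b_i=b$. The value of $b$ is not needed, since the algorithm only uses the ratios $b_i/b_j$.

**Theorem 4.3.** *Suppose that all attractions lie in $[b,\kappa b]$ and that $|\mathcal L_T|\le N$. Let $M=\mathbb E\sum_{t\le T}V_t(R_t)$, which is at most $KT$. Then WalletRank satisfies*

$$
\mathcal R(T)=O_\kappa\Big(\big(\sqrt{NM}+\xi M\big)\Lambda^6+N\Lambda^{11}\Big).
$$

The proof is in Appendix B.

**Practical Example (Part 2).** *Cascade users click at most once, so $M\le T$ when $\xi=0$. The regret is then $\tilde O(\sqrt{NT}+N)$ for every page length. The algorithm is not told that the users are of this kind.*

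### 4.3 Long Term Bounds for Growing Libraries

The constant in Theorem 4.3 is polynomial in $\kappa$, and thus exponential in the range of fitness. Delage [6] argues that such a dependence is impractical for a diverse library. We remove it under a mild assumption.

**Assumption 4.4.** *Every user examines the top position with probability $\chi_{t,1}\ge1/2$.*

Attractions may now be arbitrary in $[0,1]$. We set $\kappa=96$ and rate items through *trials*, which are forced displays at the top position.

- Item $i$ has a quota of $\lceil\sqrt{B/i}\,\rceil$ trials.
- If $\mathcal I_t$ contains unrated items with unused quota, the one with the fewest trials so far receives a trial.
- An item that obtains its $4\Lambda$-th trial click in its $\tau$-th trial becomes rated at the end of that round, with $b_i=\Lambda/(2\tau)$.

To dispense with the horizon, we restart the algorithm on cycles of lengths $1,2,4,\dots$, as in [6].

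**Theorem 4.5.** *Under Assumptions 3.1 and 4.4, WalletRank with trials and restarts has the following guarantee. For all $T$, $N$ and $\xi$, and for every adaptive adversary that keeps $|\mathcal L_T|\le N$,*

$$
\mathcal R(T)\le C\,\big(\sqrt{NKT}+NK+\xi KT\big)\log^6(2KT),
$$

*where $C$ is an absolute constant. The algorithm is given only $K$. Round $t$ takes a number of arithmetic operations polynomial in $|\mathcal L_t|$ and $\log(2Kt)$.*

This theorem is also proved in Appendix B.

**Practical Example (Part 3).** *Fix $K$ and let $\xi=0$. For any sequence of position-based and cascade users satisfying Assumption 4.4, the average loss of clicks vanishes whenever $|\mathcal L_T|=o(T/\log^{12}T)$. This holds even if each query returns a constant fraction of the library. The next section shows that a library of size proportional to $T$ can force linear regret.*

## 5 Tightness and an Application

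### 5.1 Lower Bounds

**Proposition 5.1.** *For every algorithm, each of the following bounds holds on some instance with a fixed list and $\chi_{t,s}\equiv1$.*

1. *(Lattimore et al. [13, Theorem 2].) If $N/K\ge8$ is an integer, $T\ge\max\{K,N/K\}$ and $\xi=0$, then $\mathcal R(T)\ge\sqrt{NKT}/(16\sqrt2)$.*
2. *If $N=2K$, then $\mathcal R(T)\ge(1-e^{-\xi})KT/4$.*

*Proof.* The first bound is proved in [13] for the regret in clicks, and Proposition 3.3 transfers it to $\mathcal R(T)$.

For the second, give a random half of the items attraction $1/2$ and no distortion. Give the others attraction $e^{-\xi}/2$ and distortion $\xi$. All clicks are then fair coin tosses, so each position holds a weak item with probability $1/2$. The expected value of $V_t(R_t^*)-V_t(R_t)$ is therefore $(1-e^{-\xi})K/4$, and Proposition 3.3 applies again. □

Theorem 4.5 is thus optimal up to logarithms when $N\ge8K$, $T\ge NK$ and $\xi\le1$. Table 2 compares it with the closest earlier bounds, subject to the differences in assumptions noted in Section 2.

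**Table 2: Regret under an unknown click model, up to logarithms ($\xi=0$)**

| Algorithm | Lists | User model | Regret |
|---|---|---|---|
| TopRank [13] | fixed | fixed | $\sqrt{K^3NT}$ |
| RecurRank [15] | fixed | fixed | $K\sqrt{NT}$ |
| WalletRank | adaptive, growing | adaptive | $\sqrt{NKT}+NK$ |
| Lower bound [13] | fixed | no bias | $\sqrt{NKT}$ |

### 5.2 Sleeping Dueling Bandits

In the problem of [19], the learner sees a set $S_t$ of available items. It picks $x,y\in S_t$, possibly equal, and observes the winner of their duel. It pays $(p(i^*,x)+p(i^*,y)-1)/2$, where $i^*$ is the best item of $S_t$ and $p(i,j)$ is the probability that $i$ beats $j$.

**Corollary 5.2.** *If $p(i,j)=\alpha_i/(\alpha_i+\alpha_j)$ with all $\alpha_i\in[1,\kappa]$, then expected regret $O_\kappa(\sqrt{NT}\log^6(2T))$ is achievable in polynomial time against adaptively chosen sets.*

*Proof.* We may assume $N\le T$. Take $B=T$ and $b_i=1$. Duel the pair returned by Select$(S_t)$ and report the result. If Select returns a single item $i$, play $(i,i)$.

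On the event of Theorem 4.2, the best item is never deleted. Hence every survivor $j$ of level $\ell$ has $\ln(\alpha_{i^*}/\alpha_j)\le2\Delta_\ell$, and $p(i^*,j)-1/2\le\Delta_\ell/2$. For any level $\ell_0$, summing over the games of levels up to $\ell_0$ and over the remaining rounds gives regret

$$
O_\kappa\big(N\Lambda^{11}+N\Lambda^9/\Delta_{\ell_0}+T\Delta_{\ell_0}\big).
$$

If $4N\Lambda^{11}>T$, the claim is trivial. Otherwise, choose $\Delta_{\ell_0}$ within a factor 2 of $\Lambda^{9/2}\sqrt{N/T}$. The failure event adds at most 1. □

## 6 Conclusion

We have shown that a growing library can be ranked at the optimal rate, up to logarithms, when queries and position bias are both chosen adaptively and a bounded share of the clicks is false. This answers the two closing questions of [6] for the model with one fitness parameter per item and clicks of the form (1). The underlying reason is that adaptivity, which has a polynomial price for general linear features, has only a polylogarithmic price for paired comparisons.

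The results have limits. Unlike [6], we assume that users share the same attractions up to a factor $e^{\pm\xi}$. Our model of manipulation bounds the distortion of every display, so it does not cover concentrated bursts of false clicks. The constants and logarithmic factors are far too large for direct use, and we report no experiments. It remains open whether Assumption 4.4 and the term $NK$ can be removed when fitness is unbounded.

## References

[1] Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári. Improved algorithms for linear stochastic bandits. In *NIPS*, 2011.

[2] P. Auer. Using confidence bounds for exploitation-exploration trade-offs. *Journal of Machine Learning Research*, 3:397–422, 2002.

[3] B. Awerbuch and D. Peleg. Sparse partitions. In *FOCS*, 1990.

[4] W. Chu, L. Li, L. Reyzin, and R. Schapire. Contextual bandits with linear payoff functions. In *AISTATS*, 2011.

[5] A. Chuklin, I. Markov, and M. de Rijke. *Click Models for Web Search*. Morgan & Claypool, 2015.

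[6] E. Delage. Regret-based online ranking for a growing digital library. In *KDD*, 2009.

[7] D. Foster and A. Rakhlin. Beyond UCB: Optimal and efficient contextual bandits with regression oracles. In *ICML*, 2020.

[8] T. Jin. Nearly minimax-optimal regret for linear contextual bandits with arbitrary adaptive action sets. arXiv:2609.15170, 2026.

[9] T. Joachims, L. Granka, B. Pan, H. Hembrooke, and G. Gay. Accurately interpreting clickthrough data as implicit feedback. In *SIGIR*, 2005.

[10] D. Kempe, A. Dobra, and J. Gehrke. Gossip-based computation of aggregate information. In *FOCS*, 2003.

[11] R. Khandekar, S. Khot, L. Orecchia, and N. Vishnoi. On a cut-matching game for the sparsest cut problem. Technical report, UC Berkeley, 2007.

[12] R. Kleinberg, A. Niculescu-Mizil, and Y. Sharma. Regret bounds for sleeping experts and bandits. *Machine Learning*, 80:245–272, 2010.

[13] T. Lattimore, B. Kveton, S. Li, and C. Szepesvári. TopRank: A practical algorithm for online stochastic ranking. In *NeurIPS*, 2018.

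[14] L. Li, M. Littman, and T. Walsh. Knows what it knows: A framework for self-aware learning. In *ICML*, 2008.

[15] S. Li, T. Lattimore, and C. Szepesvári. Online learning to rank with features. In *ICML*, 2019.

[16] G. Miller, R. Peng, and S. C. Xu. Parallel graph decompositions using random shifts. In *SPAA*, 2013.

[17] S. Negahban, S. Oh, and D. Shah. Rank Centrality: Ranking from pairwise comparisons. *Operations Research*, 65(1):266–287, 2017.

[18] F. Radlinski and T. Joachims. Minimally invasive randomization for collecting unbiased preferences from clickthrough logs. In *AAAI*, 2006.

[19] A. Saha and P. Gaillard. Dueling bandits with adversarial sleeping. In *NeurIPS*, 2021.

[20] M. Zoghi, T. Tunys, M. Ghavamzadeh, B. Kveton, C. Szepesvári, and Z. Wen. Online learning to rank in stochastic click models. In *ICML*, 2017.

## A Proof of Theorem 4.2

The first three lemmas concern a single market of accuracy $\Delta=\Delta_\ell$. Define the *true value* of a wallet and its relative error by

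$$
X_v=\sum_cW_v(c)\alpha_c,\qquad r_v=X_v/\alpha_v-1 .
$$

Call the market *stable* if $|r_v|\le\Delta/8$ for all members at all times.

**Lemma A.1.** *A market of a safe level is stable with probability at least $1-4\kappa Be^{-4\Lambda}$.*

*Proof.* Stop the process the first time that some $|r_v|$ exceeds $\Delta/8$. Before this time, $X_v\le2\kappa$ for all $v$.

Consider a game between $i$ and $j$. Whether the market processes it is decided before the winner is drawn. If it does, then (3) gives the new error

$$
r_i'=(1-\beta)r_i+\frac{\eta}{\alpha_i}\big(X_j\mathbb 1\{i\text{ wins}\}-X_i\mathbb 1\{j\text{ wins}\}\big).
$$

Let $q_i=\alpha_j/(\alpha_i+\alpha_j)$. If $i$ won with probability exactly $1-q_i$, the mean of $r_i'$ would be

$$
\bar r_i=(1-\beta-\eta q_i)\,r_i+\eta q_i\,r_j .
$$

The two possible values of $r_i'$ differ by at most $4\kappa\eta$. The actual conditional mean is therefore within $4\kappa\eta\xi$ of $\bar r_i$. By Hoeffding's lemma,

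$$
\mathbb E[\cosh(\lambda r_i')\mid\text{past}]\le\exp\big(2\kappa^2\lambda^2\eta^2+4\kappa\lambda\eta\xi\big)\cosh(\lambda\bar r_i)\le e^\beta\cosh(\lambda\bar r_i).
$$

The last step uses $\xi\le\Delta/(2^{17}\kappa^5\Lambda^4)=\kappa\lambda\eta/2$, which holds because the level is safe. By convexity,

$$
\cosh(\lambda\bar r_i)\le(1-\beta-\eta q_i)\cosh(\lambda r_i)+\eta q_i\cosh(\lambda r_j)+\beta .
$$

Multiply by $\alpha_i$ and add the corresponding inequality for $j$. Since $\alpha_iq_i=\alpha_jq_j$, the terms in $\eta$ cancel. For $\psi=\alpha_i\cosh(\lambda r_i)+\alpha_j\cosh(\lambda r_j)$, we obtain

$$
\mathbb E[\psi'\mid\text{past}]\le e^\beta\big((1-\beta)\psi+2\kappa\beta\big)\le\psi+1 .
$$

No other wallet changes, and a new member starts with $r_v=0$. If $g$ counts the games processed so far, it follows that

$$
\sum_{v\in U}\alpha_v\cosh(\lambda r_v)+\kappa(B-|U|)+(B-g)
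$$

is a nonnegative supermartingale up to the stopping time. It starts at a value of at most $2\kappa B$. If stability fails, it exceeds $\cosh(\lambda\Delta/8)\ge e^{4\Lambda}/2$. The maximal inequality for nonnegative supermartingales completes the proof. □

Let $\rho_v=\alpha_v/z_v$. Call the market *well priced* if, at all times,

$$
\max_{v\in U}\rho_v\Big/\min_{v\in U}\rho_v\le\min\{\kappa,\;1+2\kappa\Lambda\Delta\}.
$$

**Lemma A.2.** *If $i$ and $j$ are mixed in a stable and well priced market, then $|\ln(m_i/m_j)-\ln(\alpha_i/\alpha_j)|\le\Delta$.*

*Proof.* We have $\alpha_v(1+r_v)=X_v=m_v\,\mathbb E_{P_v}[\rho]$. Hence

$$
\ln\frac{m_i}{m_j}-\ln\frac{\alpha_i}{\alpha_j}=\ln\frac{1+r_i}{1+r_j}-\ln\frac{\mathbb E_{P_i}[\rho]}{\mathbb E_{P_j}[\rho]} .
$$

By stability, the first term on the right is at most $\Delta/2$ in absolute value. The two expectations differ by at most $\varepsilon(\max\rho-\min\rho)$, and both are at least $\min\rho$. The second term is therefore at most $\varepsilon\cdot2\kappa\Lambda\Delta=\Delta/2$ in absolute value. □

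**Lemma A.3.** *A stable and well priced market has, at any time, processed at most $\Gamma|U|$ games, where $\Gamma=2^{29}\kappa^{10}\Lambda^8/\Delta^2$.*

*Proof.* Multiplying all prices by a constant changes no composition, so we may assume that $\rho_v\in[1,\kappa]$ for all members. Stability gives $X_v\in[1/2,2\kappa]$, and hence $m_v\in[1/(2\kappa),2\kappa]$.

For a nonnegative vector $y$ with sum $|y|$, let $H(y)=\sum_cy(c)\ln(|y|/y(c))$. This function is nonnegative and homogeneous of degree one. With $Q=(x+y)/|x+y|$, direct expansion gives

$$
H(x+y)=H(x)+H(y)+|x|\,D_{\rm KL}\Big(\frac{x}{|x|}\Big\|Q\Big)+|y|\,D_{\rm KL}\Big(\frac{y}{|y|}\Big\|Q\Big). \tag{4}
$$

In particular, adding a nonnegative vector never decreases $H$.

Put $y_v=m_vP_v$, so that $0\le H(y_v)\le2\kappa\Lambda$. Consider a processed game with winner $w$ and loser $l$. Dropping the terms $\beta e_w$ and $\beta e_l$ from (3) and applying (4), we get

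$$
\begin{aligned}
H(y_w')+H(y_l')&\ge H\big((1-\beta)y_w+\eta y_l\big)+(1-\beta-\eta)H(y_l)\\
&\ge(1-\beta)\big(H(y_w)+H(y_l)\big)+\eta\,m_l\,D_{\rm KL}(P_l\|Q),
\end{aligned}
$$

where $Q$ is the normalization of $(1-\beta)y_w+\eta y_l$.

Since $(1-\beta)m_w\ge1/(4\kappa)\ge\eta m_l$, the mixture $Q$ gives weight at least $1/2$ to $P_w$. The two players are not mixed, so $Q$ is at distance at least $\varepsilon/2$ from $P_l$. Pinsker's inequality gives $D_{\rm KL}(P_l\|Q)\ge\varepsilon^2/2$. Each game therefore increases $\sum_vH(y_v)$ by at least

$$
\frac{\eta\varepsilon^2}{4\kappa}-4\kappa\Lambda\beta=\frac{\eta\varepsilon^2}{8\kappa}.
$$

New members contribute zero to this sum, and the sum never exceeds $2\kappa\Lambda|U|$. The number of games is thus at most $16\kappa^2\Lambda|U|/(\eta\varepsilon^2)$, which equals $\Gamma|U|$ by (2). □

It remains to control the overlap between the markets of a level $\ell\ge2$. Give market $(c,k)$ the *weight* $2^{-k}$.

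**Lemma A.4.** *At any time:*

1. *the markets that contain a given item have total weight at most $2\Lambda$;*
2. *the markets that contain both ends of a given edge of $G_{\ell-1}$ have total weight at least $1/16$.*

*Proof.* For the first claim, fix $v$. Index the successive states of the graph by $u=0,1,\dots$, starting from the arrival of $v$. Let $f_u(c)=2^{-\mathrm{dist}_u(v,c)}$, with $f_{-1}=0$ and with $f_u(c)=0$ before $c$ arrives. Let $Z_u=\sum_cf_u(c)$.

Distances only decrease, so $f_u(c)$ and $Z_u$ are nondecreasing in $u$. Moreover, $Z_0=1$ and $Z_u\le B$. For every $u$,

$$
\frac{f_u(c)}{Z_u}\le\sum_{u'\ge0}\frac{f_{u'}(c)-f_{u'-1}(c)}{Z_{u'}} .
$$

Taking the maximum over $u$ and summing over $c$ gives

$$
\sum_c\max_u\frac{f_u(c)}{Z_u}\le1+\sum_{u'\ge1}\frac{Z_{u'}-Z_{u'-1}}{Z_{u'}}\le1+\ln B\le\Lambda .
$$

For a given $c$, the markets $(c,k)$ that contain $v$ have total weight at most $2\max_uf_u(c)/Z_u$. This proves the first claim.

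For the second, let $i$ and $j$ be adjacent. Their distances to any $c$ differ by at most 1, so $\pi_j(c)\ge\pi_i(c)/4$. The numbers $\mu_c=\min\{\pi_i(c),\pi_j(c)\}$ therefore sum to at least $1/4$. Those below $2^{-\Lambda}$ contribute at most $B2^{-\Lambda}\le1/8$. For each other $c$, there is a $k\in\{0,\dots,\Lambda\}$ with $\mu_c/2\le2^{-k}\le\mu_c$, and market $(c,k)$ contains both items. These markets have total weight at least $1/16$. □

*Proof of Theorem 4.2.* Number the items by arrival, so that the markets are indexed by a fixed set. Since $\Lambda\ge5$, this set has at most $\Lambda(\Lambda+1)B\le2^\Lambda B$ elements. By Lemma A.1, all markets of all safe levels are stable except with probability $4\kappa B^22^\Lambda e^{-4\Lambda}\le2^{-\Lambda}\le1/B$. Assume that they are.

The safe levels form an initial segment of $\{1,\dots,\Lambda\}$. We show by induction that their markets are well priced, which gives the first claim by Lemma A.2.

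At level 1, we have $\rho_v=\alpha_v\in[1,\kappa]$ and $2\kappa\Lambda\Delta_1=\kappa$, as required. Now let $\ell\ge2$. When $v$ joins $(c,k)$, we have $2^{-\mathrm{dist}(v,c)}\ge\pi_v(c)\ge2^{-k}$, so its path to $c$ has at most $\Lambda$ edges. By induction,

$$
|\ln\rho_v-\ln\alpha_c|\le\Lambda\Delta_{\ell-1}=2^{1-\ell}.
$$

Since $\kappa\ge4$, it follows that

$$
\max\rho/\min\rho\le\exp(2^{2-\ell})\le1+8\cdot2^{-\ell}\le\min\{\kappa,\,1+2\kappa\Lambda\Delta_\ell\}.
$$

For the second claim, consider a game Play$(i,j,\ell)$. When the referee answered "?", the two items were not mixed in any market of level $\ell$ that contained both. Neither item has played since, so their compositions are unchanged, and all of those markets process the game.

At level 1, the claim now follows from Lemma A.3. At a level $\ell\ge2$ with $g_\ell$ games, Lemmas A.3 and A.4 give

$$
\frac{g_\ell}{16}\le\sum_{(c,k)}2^{-k}\,\Gamma\,|U_{(c,k)}|\le2\Lambda N\Gamma .
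$$

This is the stated bound.

Finally, there are $O(N\Lambda^2)$ markets, each with at most $N$ wallets of dimension at most $N$. Memberships and prices are maintained by breadth-first search. Each request therefore takes polynomially many operations. □

## B Proofs of Theorems 4.3 and 4.5

Fix a horizon $T$, and let $B=KT$. The regret is at most $B$, so we may assume $N\le B$.

### B.1 Clicks as Games

**Lemma B.1.** *As long as all rated items have $\alpha_i\in[1,\kappa]$, WalletRank is a valid caller for Theorem 4.2.*

*Proof.* Select asks a pair at level $\ell\ge2$ only after the pair has received an estimate at level $\ell-1$. The pairs on a page are disjoint, so neither member of a pair plays between its "?" and its game.

All Ask requests of a round, and the positions of all pairs, are determined before the coins are tossed. Reveal the rest of the round from the top down. At the first position $s$ of a pair $\{i,j\}$, reveal $C_{t,s}$ before $R_{t,s}$.

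By (1), the clicks above $s$ carry no information about this pair's coin, and $\chi_{t,s}$ does not depend on that coin. Given everything revealed above $s$, the probability that $i$ is displayed at $s$ and clicked is

$$
\frac{b_j}{b_i+b_j}\,\chi_{t,s}\,a_i\,e^{\zeta_i}=\frac{b_ib_j\,\chi_{t,s}}{b_i+b_j}\;\alpha_ie^{\zeta_i}
$$

for some $|\zeta_i|\le\xi$, and likewise for $j$.

A game takes place exactly when $C_{t,s}=1$. Conditionally on this event, $i$ wins with probability $\alpha_ie^{\zeta_i}/(\alpha_ie^{\zeta_i}+\alpha_je^{\zeta_j})$. The logistic function is $\frac14$-Lipschitz, so this probability is within $\xi/2$ of $\alpha_i/(\alpha_i+\alpha_j)$. □

### B.2 The Positions Filled by Select

For a position filled by a call Select$(S)$, let $a^\circ_{t,s}=\max_{i\in S}a_i$. Define

$$
\mathcal D=\sum_t\sum_s\bar\chi_{t,s}(R_t)\big(a^\circ_{t,s}-a_{R_{t,s}}\big),
$$

where the sum runs over these positions only. Recall that $M=\mathbb E\sum_tV_t(R_t)$.

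**Lemma B.2.** *Suppose that, with probability at least $1-1/B$, all rated items have $\alpha_i\in[1,\kappa]$. Then*

$$
\mathbb E[\mathcal D]=O_\kappa\big(\Lambda^{11/2}\sqrt{NM}+\Lambda^{11}N+\Lambda^5\xi M\big).
$$

*Proof.* Apply Theorem 4.2 to the caller stopped just before it would add an item with $\alpha_i\notin[1,\kappa]$. Let $\mathcal E$ be the event that no such item occurs and that the conclusions of the theorem hold. Then $\mathbb P(\mathcal E^c)\le2/B$. Since $\mathcal D\le B$, the event $\mathcal E^c$ contributes at most 2 to $\mathbb E[\mathcal D]$.

On $\mathcal E$, consider one call of Select, and let $i^\circ$ be a best item of $S$, with attraction $a^\circ$. For every $j\in S$, we have $\kappa b_{i^\circ}\ge a^\circ\ge a_j\ge b_j$. Thus $i^\circ$ belongs to the initial set $A$. Every $j$ in this set has $a_j\ge b_j\ge b_{i^\circ}/\kappa\ge a^\circ/\kappa^2$, so

$$
a^\circ-a_j\le\kappa^2a_j . \tag{5}
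$$

At a safe level $\ell$, an item is deleted only if another item is strictly better, so $i^\circ$ survives. Every survivor $j$ then has $\ln(a^\circ/a_j)\le2\Delta_\ell$, so

$$
a^\circ-a_j\le4\Delta_\ell\,a_j . \tag{6}
$$

By (5), $\mathbb E[\mathcal D]\le\kappa^2M+2$, which settles the case $M=0$. Otherwise, put

$$
\Delta^*=\max\big\{\Lambda^{9/2}\sqrt{N/M},\;2^{17}\kappa^5\Lambda^4\xi\big\}.
$$

If $\Delta^*>\Delta_1$, then $M\le2\Lambda\Delta^*M$, and the bound $\kappa^2M+2$ proves the lemma.

Suppose now that $\Delta^*\le\Delta_1$, and let $\ell_0$ be the largest level with $\Delta_{\ell_0}\ge\Delta^*$. All levels up to $\ell_0$ are safe, and in particular $\xi\le\ln2$. Since $\Delta_\Lambda<1/B\le\Delta^*$, we also have $\Delta_{\ell_0}<2\Delta^*$. We bound two kinds of contribution to $\mathcal D$ on $\mathcal E$.

*Calls that get past level $\ell_0$.* They return survivors of level $\ell_0$, whatever happens at later levels. By (6), they contribute at most $4\Delta_{\ell_0}\sum_tV_t(R_t)$. The expectation of this quantity is at most $8\Delta^*M$.

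*Calls that return a pair $\{i,j\}$ of level $\ell\le\ell_0$.* Let $\gamma_1=\kappa^2$, and let $\gamma_\ell=4\Delta_{\ell-1}=8\Delta_\ell$ for $\ell\ge2$. By (5) and (6), both items fall short of $a^\circ$ by at most $\gamma_\ell\min\{a_i,a_j\}$. Let $s$ be the pair's first position. By Assumption 3.1 and (1), the pair contributes at most

$$
2\gamma_\ell\,\bar\chi_{t,s}(R_t)\,a_{R_{t,s}}\le4\gamma_\ell\,\mathbb P(C_{t,s}=1\mid\mathcal F_t,R_t).
$$

The right side is nonnegative whether or not $\mathcal E$ holds, and a click at $s$ is exactly a game of level $\ell$. Writing $g_\ell$ for the number of games of level $\ell$, the expected contribution of all these pairs is at most $4\,\mathbb E\sum_{\ell\le\ell_0}\gamma_\ell g_\ell$.

Outside $\mathcal E$, this last sum is at most $\kappa^2B$, which adds $O_\kappa(1)$ in expectation. On $\mathcal E$, Theorem 4.2 bounds it by

$$
O_\kappa\Big(N\Lambda^{11}+\sum_{2\le\ell\le\ell_0}\frac{N\Lambda^9}{\Delta_\ell}\Big)=O_\kappa\Big(N\Lambda^{11}+\frac{N\Lambda^9}{\Delta^*}\Big).
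$$

Finally, $N\Lambda^9/\Delta^*\le\Lambda^{9/2}\sqrt{NM}$. Adding the two contributions proves the lemma. □

*Proof of Theorem 4.3.* All items are correctly rated, and Select fills every position. Hence $a^{\max}_{t,s}\le a^\circ_{t,s}$ and $\sum_tcost_t\le\mathcal D$. The result follows from Lemma B.2. □

### B.3 Trials and Restarts

We now prove Theorem 4.5. We may assume $\xi\le\ln2$, since the theorem is trivial otherwise.

**Lemma B.3.** *With probability at least $1-1/B$, the following holds for all items at all times. An item that has had $\tau\ge1$ trials satisfies $a_i\le48\Lambda/\tau$, and a rated item satisfies $b_i\le a_i\le96\,b_i$.*

*Proof.* By Assumption 4.4, each trial of $i$ is clicked with conditional probability in $[a_i/4,2a_i]$. Let $Y$ be the number of trial clicks of $i$ so far, and let $F$ be the sum of these conditional probabilities.

Both $\exp(Y-(e-1)F)$ and $\exp((1-e^{-1})F-Y)$ are nonnegative supermartingales that start at 1. Except with probability $2e^{-2\Lambda}$, we therefore have at all times

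$$
Y\le2F+2\Lambda\qquad\text{and}\qquad F\le2Y+4\Lambda .
$$

Trials stop when $Y=4\Lambda$, so the second inequality gives $\tau a_i/4\le F\le12\Lambda$. This is the first claim.

When the item becomes rated, $Y=4\Lambda$, and the first inequality gives $2\tau a_i\ge F\ge\Lambda$. With $b_i=\Lambda/(2\tau)$, the two bounds on $a_i$ read $b_i\le a_i\le96\,b_i$.

A union bound over the items gives failure probability at most $2Be^{-2\Lambda}\le1/B$. □

*Proof of Theorem 4.5.* Consider first a single cycle of length $T$. Let $u_t$ be the largest attraction of an unrated item of $\mathcal I_t$, or 0 if there is none.

A trial position costs at most 1. At a position filled by Select, $a^{\max}_{t,s}\le a^\circ_{t,s}+u_t$. At a position filled in step 3, no rated item is left, so $a^{\max}_{t,s}\le u_t$. Hence

$$
\sum_tcost_t\le\mathcal D+\#\{\text{trials}\}+K\sum_tu_t . \tag{7}
$$

Lemma B.3 supplies the hypothesis of Lemma B.2. We also have $M\le B$, $\mathcal D\le B$ and $\min\{B,N\Lambda^{11}\}\le\Lambda^{11/2}\sqrt{NB}$. Together these give

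$$
\mathbb E[\mathcal D]=O\big(\Lambda^{11/2}\sqrt{NB}+\Lambda^5\xi B\big).
$$

The number of trials is at most $\sum_{i\le N}\lceil\sqrt{B/i}\,\rceil\le3\sqrt{NB}$.

For the last term of (7), work on the event of Lemma B.3. Its complement adds at most 1 in expectation. An unrated item with no quota left has had at least $\sqrt{B/N}$ trials, so its attraction is at most $48\Lambda\sqrt{N/B}$.

If $\mathcal I_t$ contains any other unrated item, a trial takes place. Let $\tau$ be the number of earlier trials of the chosen item. Since this item has the fewest trials, every unrated item of $\mathcal I_t$ with unused quota has attraction at most $\min\{1,48\Lambda/\tau\}$. Each item is chosen at most once for each value of $\tau$. Therefore

$$
K\sum_tu_t\le48\Lambda\sqrt{NB}+KN\Big(1+\sum_{\tau=1}^{T}\frac{48\Lambda}{\tau}\Big)=O\big(\Lambda\sqrt{NB}+NK\Lambda^2\big).
$$

A cycle of length $T$ thus has regret

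$$
O\big(\Lambda^{11/2}\sqrt{NKT}+\Lambda^2NK+\Lambda^5\xi KT\big).
$$

This also holds when $N>B$, because the regret is then at most $B\le\sqrt{NB}$.

Now let $T$ be arbitrary. Costs are nonnegative, so we may complete the last cycle with an adversary that adds no items. There are $O(\log2T)$ cycles, with geometrically increasing lengths of at most $T$. Summing over the cycles changes the first and third terms by a constant factor and the second by a factor $O(\log2T)$. Since $\Lambda=O(\log(2KT))$ in every cycle, the regret bound follows.

Each round makes polynomially many requests to the referee, which gives the running time. □
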